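# What Can a Network Add to an Energy? Accuracy Limits of Converged Propagations for Image Enhancement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid enhancement methods let a trained network steer an iteration, while guaranteeing that the result is a critical point of a fixed energy. We ask how much accuracy this guarantee leaves to the network. The answer is governed by the weak convexity modulus $\kappa$ of the energy. For a linear degradation $y=Au+\sigma z$ with quadratic fidelity, no choice among critical points is more accurate than the Bayes estimate of $u$ from $A^\top y+2\kappa u$. In Gaussian denoising, suitable energies attain this limit for every distribution of bounded images, up to absolute constants in the error and noise level and a term that vanishes with the image size, provided $\kappa\ge1$. When the denoised output must be a local minimizer, we find the exact law for large images: the noise level is divided by $1+\kappa$. This holds at every noise level for white Gaussian images. It also holds in the low-noise limit for all priors whose negative log-density has Hessian bounded above, where it is a gain of $20\log_{10}(1+\kappa)$ dB. In the same limit, the feedback control of the deep prior ensemble permits only $10\log_{10}K+O(1)$ dB in $K$ stages, if it starts at the observation and has constant parameters, a fixed relative tolerance and convex proximal subproblems. Our lower bounds apply to every network. Our upper bounds are existence results.

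## I. Introduction

Deconvolution, interpolation, super-resolution and haze removal all require estimating an image from a degraded observation. An explicit energy makes such an estimate checkable, whereas a trained network usually makes it more accurate. The deep prior ensemble (DPE) of Liu, Ma, Wang and Zhang [1] seeks both advantages. A network proposes each update, and a feedback test drives the iterates to a critical point of a simple nonconvex energy.

On a deconvolution benchmark, [1] reports 32.70 dB for DPE and 27.71 dB for proximal gradient descent on the same energy. The network does not change the set of critical points, so at convergence it can only have selected among them. This raises a question that convergence analysis does not answer: how much knowledge can pass through this selection, and which property of the energy limits it?

### A. Related Work

*1) Critical Points of Designed Priors:* Nonconvex potentials on filter responses are standard image priors [2], and their local minimizers were analyzed in [3]. When the fidelity dominates the nonconvexity, all critical points can be statistically accurate [4]. The behavior of critical points under vanishing noise is studied in [5], [6]. These results describe arbitrary critical points, and not the benefit of choosing one.

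*2) Learned Priors and Controlled Networks:* One approach places the learned information in the energy itself [7], [8]. It is supported by the fact that Bayes denoisers for Gaussian noise solve penalized least-squares problems [9]. Another approach keeps the energy fixed and controls an unconstrained network [1], [10], [11]. The guarantees of both, surveyed in [12], concern convergence and stability. We know of no earlier characterization of the accuracy available to the second approach.

*3) Information Limits:* Bayes risks have been used to bound the performance of unconstrained denoisers [13]. We adapt several classical tools to the constrained problem. Our volume estimate follows the Alexandrov–Bakelman–Pucci method [14]. Our random constructions come from coding with side information and hybrid coding [15]–[17]. Our construction for general priors combines local entropy [18], Laplace transform bounds on mutual information [19], and greedy selection of balls by increasing radius [20].

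### B. Our Contributions

We treat the set of critical points as a channel from the network to the output and determine what it can carry.

1. For every prior and linear degradation, we bound the accuracy of any selection of critical points (Theorem III.1). In denoising, a network is worth at most a division of the noise level by $1+2\kappa$.

2. In Gaussian denoising, this bound has the right order for every prior on bounded images when $\kappa\ge1$, up to a vanishing term (Theorem III.2). For local minimizers on large images, the exact factor is $1+\kappa$, both for white Gaussian priors and for smooth priors at low noise (Theorem III.3).

3. For smooth priors at low noise, the feedback control of DPE is more restrictive than criticality. If the proximal weight equals $\kappa$, it halves the attainable denoising gain in decibels, to leading order in large $\kappa$ (Theorem III.4).

4. We determine the attainable risk within a factor of four for a Gaussian deconvolution model. We also show that a fixed local energy prevents consistent denoising of repeated textures, although simple averaging achieves it (Section IV).

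Section II sets up the problem and Section III states the main results. Section IV treats particular tasks and Section V concludes. All proofs are in the Appendix.

## II. The Framework

### A. Fundamental Energy

The latent image $u\in\mathbb R^d$ has a law $\pi$ with finite second moment. We observe $y=Au+\sigma z$, where $\sigma>0$ and $z$ is standard Gaussian and independent of $u$. *Denoising* means $A=I$. The energy is
$$\Psi(x;y)=\tfrac12\|Ax-y\|^2+g(x),\tag{1}$$
where $g$ is proper and lower semicontinuous. It may include the indicator $\mathcal X_\Omega$ of the box $\Omega=[\alpha,\beta]^d$.

We say that the energy has *modulus* $\kappa>0$ if $\Psi+\frac\kappa2\|\cdot\|^2$ is convex in $x$. Its limiting subdifferential is then
$$\partial\Psi(x;y)=\partial\big(\Psi+\tfrac\kappa2\|\cdot\|^2\big)(x)-\kappa x,$$
and $x$ is *critical* if this set contains $0$.

The prior of DPE, read as the Student-t potential of [2], is
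$$g(x)=\lambda\sum_e\log\big(1+\theta(\nabla_ex)^2\big)+\mathcal X_\Omega(x),$$
with the sum taken over grid edges. The potential has second derivative at least $-\lambda\theta/4$, and $\|\nabla\|^2\le8$. Hence $\kappa=2\lambda\theta$ is valid for every $A$.

### B. Propagation with Feedback Control

We use the acceptance test of [1] with constant parameters.

**Condition II.1** (Controlled propagation). *Fix $\eta>0$ and $0\le c<\eta/2$. The sequence starts at $x^0=y$, and for every $k\ge0$ there is*
$$m^{k+1}\in\partial\Psi(x^{k+1};y)+\eta(x^{k+1}-x^k)\quad\text{with}\quad\|m^{k+1}\|\le c\|x^{k+1}-x^k\|.$$

Nothing is assumed about how the iterates are produced. The descent proof in [1] identifies $x^{k+1}$ with a global minimizer of a tilted proximal subproblem. This is justified when $\eta\ge\kappa$, because the subproblem is then convex.

### C. Certified Risk

For a random vector $X\in\mathbb R^d$, put $\|X\|_*^2=d^{-1}\mathbb E\|X\|^2$. This is a Hilbert space norm. Write
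$$\operatorname{mmse}(u\mid S)=\|u-\mathbb E[u\mid S]\|_*^2,\qquad M_\pi(s)=\operatorname{mmse}(u\mid u+sz).$$

Let $\mathcal D^{\rm crit}_\kappa$ be the infimum of $\|x-u\|_*^2$ over all energies of modulus $\kappa$ and all random $x$ that are almost surely critical for $\Psi(\cdot;y)$. Define $\mathcal D^{\rm loc}_\kappa\ge\mathcal D^{\rm crit}_\kappa$ in the same way with local minimizers. The energy may be designed for $\pi$, and the selection may depend on $u$ itself.

These oracle risks also govern trained networks. Let $\omega$ be any random variable, such as an image domain or a training set, with $(u,\omega)$ independent of $z$. The network knows $\omega$, while the energy is fixed in advance. Thus $\pi$ represents what the designer of the energy knows.

The best unconstrained network has risk $\mathcal B=\operatorname{mmse}(u\mid y,\omega)$. Let $\mathcal T_\kappa$ be defined like $\mathcal D^{\rm crit}_\kappa$, but with $x$ restricted to functions of $(y,\omega)$.

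**Proposition II.1.** *We have*
$$\max\{\mathcal B,\mathcal D_\kappa^{\rm crit}\}\le\mathcal T_\kappa\le\Big(2\sqrt{\mathcal B}+\sqrt{\mathcal D_\kappa^{\rm crit}}\Big)^2.$$

So $\mathcal D^{\rm crit}_\kappa$ is the error floor that the guarantee imposes, however much the network learns.

## III. Theoretical Analysis and Discussions

### A. Accuracy of Converged Propagations

We begin with a bound for all tasks. For an energy of modulus $\kappa$, define
$$P(w)=\arg\min_x\ \tfrac12\|Ax\|^2+g(x)+\kappa\|x\|^2-\langle w,x\rangle.$$
This problem is $\kappa$-strongly convex and involves no network.

**Theorem III.1.** *For all $u,x,y$,*
$$\|P(A^\top y+2\kappa u)-u\|\le\|x-u\|+\kappa^{-1}\operatorname{dist}\big(0,\partial\Psi(x;y)\big).\tag{2}$$
*Consequently,*
$$\mathcal D_\kappa^{\rm crit}\ge\operatorname{mmse}(u\mid A^\top y+2\kappa u).$$
*In denoising, the right side equals $M_\pi\big(\sigma/(1+2\kappa)\big)$.*

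Inequality (2) comes from standard resolvent estimates for weakly convex functions (cf. [7], [21]). The next theorem shows that its statistical consequence captures the correct scale for an arbitrary image distribution.

**Theorem III.2.** *Consider denoising, with any prior $\pi$ supported in a box $\Omega$ of diameter $\Delta$. For every $\kappa>0$,*
$$M_\pi\Big(\frac{\sigma}{1+2\kappa}\Big)\le\mathcal D^{\rm crit}_\kappa\le\mathcal D_\kappa^{\rm loc}\le16\,M_\pi\Big(\frac{8\sigma}\kappa\Big)+\frac{513\,\sigma^2}{\kappa^2d}\log\Big(2+\frac{\kappa\Delta}\sigma\Big).$$

For a fixed pixel range and fixed $\sigma,\kappa$, the last term is $O(d^{-1}\log d)$. No sparsity, independence or smoothness is assumed.

For local minimizers we can identify the constant. Call $\pi$ *$L$-smooth* if it has a density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq LI$. The function $V$ need not be convex. For example, any prior becomes $L$-smooth after adding independent Gaussian grain of variance $1/L$.

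**Theorem III.3.** *Consider denoising and put $s=\sigma/(1+\kappa)$.*

1. *For every prior, $\mathcal D^{\rm loc}_\kappa\le(1+\varepsilon_d)s^2$, where $\varepsilon_d$ depends only on $d,\kappa$ and tends to zero as $d\to\infty$.*

2. *For every $L$-smooth prior and every $d$,*
$$\mathcal D^{\rm loc}_\kappa\ge s^2\exp\big(-4s\sqrt L-4Ls^2\big).$$

3. *For $\pi=\mathcal N(0,\tau^2I)$ and every $d$,*
$$\mathcal D^{\rm loc}_\kappa\ge M_\pi(s)=\frac{\tau^2\sigma^2}{(1+\kappa)^2\tau^2+\sigma^2},$$
*and $\mathcal D^{\rm loc}_\kappa$ converges to this value as $d\to\infty$.*

*Both lower bounds lose at most a factor $n^{-2/d}$ if the energy may be picked, after seeing $u$ and $y$, from a fixed list of $n$ energies of modulus $\kappa$.*

Assertions 1 and 2 show that the best gain over the noisy input tends to $20\log_{10}(1+\kappa)$ dB as $d\to\infty$ and $\sigma\sqrt L\to0$. Tuning the energy with $o(d)$ bits does not improve it.

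So far only the output has been constrained. The minimizers that we construct have $0$ in the interior of their subdifferential. Each is therefore reachable in one stage under Condition II.1 if $\eta$ is small enough. The situation changes when $\eta\ge\kappa$.

**Theorem III.4.** *Consider denoising.*

1. *Let $\pi$ be $L$-smooth, let the energy have modulus $\kappa\le\eta$, and let $(x^k)$ satisfy Condition II.1. For every $K\ge1$,*
$$\|x^K-u\|_*\ge\frac\sigma{\sqrt{G_K}}-2\sigma^2\sqrt L,\qquad G_K=\frac{1+\eta+2c^2/(\eta-2c)}{1+(\eta-2c)/(K+1)}.$$
*The same holds for limit points, with $K=\infty$. If $c\le\eta/4$, then*
$$G_K\le\min\big\{1+\tfrac54\eta,\ \tfrac52(K+1)\big\}.$$

2. *Let $\pi=\mathcal N(0,\tau^2I)$, $\eta=\kappa\ge3$ and $c=\eta/4$. There are energies of modulus $\kappa$ with the following property. With probability tending to one as $d\to\infty$, some controlled propagation stops after $\lfloor1+\kappa\rfloor$ stages at a local minimizer $x$ satisfying*
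$$d^{-1}\|x-u\|^2\le C\sigma^2\,\frac{\log(1+\kappa)}{1+\kappa},$$
*where $C$ is an absolute constant.*

At low noise, free selection can thus reduce the squared error by a factor of order $\kappa^2$. Controlled propagation with $\eta=\kappa$ and $c=\eta/4$ reduces it by a factor of order at most $\kappa$, and this is attained up to a logarithm. The bound $\frac52(K+1)$ depends on neither the energy nor the proximal weight.

### B. Relationships with Existing Approaches

*1) Networks as Optimizers:* Learned directions are often credited with avoiding unwanted local minima. However, a global minimizer computed from $y$ has risk at least $\operatorname{mmse}(u\mid y)$. Any gain beyond that level must use information other than the energy value. In the constructions for Theorems III.2 and III.3, the selection chooses a local minimizer for its proximity to the image, regardless of its energy.

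*2) Networks as Priors:* If the energy is trained, our lower bounds apply conditionally on the trained energy. They allow a rich learned energy to be accurate by itself. What they limit is the further improvement obtained by steering its minimization.

## IV. Consequences for Enhancement Tasks

### A. General Degradations

The statistic $A^\top y+2\kappa u$ is equivalent to a direct observation of $u$ with colored noise. Table I lists its noise level for the fidelities used in [1], under our Gaussian noise model.

**Table I. Noise level in the comparison problem of Theorem III.1.**

| Task | Component | Noise level |
|---|---|---|
| Deconvolution, super-resolution | Singular value $a$ | $\sigma a/(a^2+2\kappa)$ |
| Interpolation | Observed pixel | $\sigma/(1+2\kappa)$ |
| Interpolation | Missing pixel | $0$ |
| Transmission refinement | Any pixel | $\sigma/(1+2\kappa)$ |

The bound leaves the null space of $A$ unrestricted. This is unavoidable, as $g=0$ shows. In a Gaussian model, the whole spectral profile is correct within a factor of four in risk.

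**Corollary IV.1.** *Let $A$ be diagonal and let $u$ have independent centered Gaussian coordinates. Suppose that the pairs (diagonal entry, standard deviation) take finitely many values $(a_j,\tau_j)$, with $a_j\ge0$, $\tau_j>0$ and fixed frequencies $f_j$. Put*
$$D(t)=\sum_jf_j\frac{\tau_j^2\sigma^2a_j^2}{\tau_j^2(a_j^2+t)^2+\sigma^2a_j^2}.$$
*Then, as $d\to\infty$,*
$$D(2\kappa)\le\mathcal D_\kappa^{\rm crit}\le\mathcal D_\kappa^{\rm loc}\le D(\kappa)+o(1)\le4D(2\kappa)+o(1).$$

### B. Local Energies and Repeated Textures

An error floor can occur even when the energy is trained on the true distribution. On an $mp\times mp$ periodic grid, let
$$g(x)=\mathcal X_\Omega(x)+\sum_i\phi(x|_{i+W}),\tag{3}$$
where $W$ is a square window of side $n_0\le p$. The function $\phi$ is continuous, with oscillation $H$ on $[\alpha,\beta]^W$. This class contains the DPE prior and box-constrained Fields of Experts.

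**Corollary IV.2.** *Let $u$ consist of $m^2$ copies of a $p\times p$ tile whose pixels are independent with law $\nu$ on $[\alpha,\beta]$. If the denoising energy defined by (3) has modulus $\kappa$, then every selection $x$ of critical points satisfies*
$$\|x-u\|_*\ge\sqrt{M_\nu\Big(\frac\sigma{1+2\kappa}\Big)}-\sqrt{\frac{8n_0H}{\kappa p}},$$
*where $M_\nu$ is the scalar Bayes risk. Averaging the observed tiles has error $\sigma/m$.*

Fix $\phi$, $\kappa$ and a nondegenerate $\nu$, and let $p,m\to\infty$. The loss caused by requiring criticality then grows without bound in decibels, whatever the network.

## V. Conclusions

The weak convexity modulus determines how much a network can add to a fixed energy. In denoising, we characterized this amount up to constants for bounded priors. For local minimizers on large images, we found it exactly for white Gaussian priors and for smooth priors at low noise. We also showed that feedback-controlled descent has a further cost.

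The energies attaining the sharp constants use very large codebooks, and we do not claim that they are efficiently computable. The exact constant when saddle points are admitted remains open.

## Appendix: Proofs of the Theoretical Results

### A. Preliminaries

Throughout, $\rho=1+\kappa$, and $B(v,r)$ denotes an open ball. In lower bounds we may assume $\|x\|_*<\infty$. We use three standard facts.

**(F1)** A Lipschitz map $Y:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere and maps null sets to null sets. For Borel $h\ge0$, the area formula [22] reads
$$\int\sum_{w\in Y^{-1}(y)}h(w)\,dy=\int h\,|\det DY|\,dw.$$

**(F2)** A spherical cap of fixed angle $\vartheta\in(0,\pi/2)$ in $\mathbb R^d$ has normalized measure $(\sin\vartheta)^{d+o(d)}$.

**(F3)** For an $L$-smooth prior,
$$V(u+h)\le V(u)+\langle\nabla V(u),h\rangle+\tfrac L2\|h\|^2.$$
Integrating $e^{-V(u+h)}$ over $h$ then shows that $V$ is bounded below. Integration by parts with a squared cutoff gives $\|\nabla V(u)\|_*^2\le L$.

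The laws $\pi_t$ of $u+\sqrt t\,z$ solve the continuity equation with velocity $-\frac12\nabla\log\pi_t$, and convolution does not increase Fisher information. A solution of that equation moves in the quadratic Wasserstein distance no faster than the $L^2$ norm of its velocity [23, Theorem 8.3.1]. Hence $\pi_t$ and $\pi_{t'}$ can be coupled at $\|\cdot\|_*$-distance at most $\frac12\sqrt L\,|t-t'|$.

The first lemma turns a codebook into an energy.

**Lemma A.1.** *For every nonempty locally finite set $\mathcal V\subset\mathbb R^d$, there is a denoising energy of modulus $\kappa$ with the following property. If $v\in\mathcal V$ and*
$$\langle y-v,v'-v\rangle<\tfrac\rho2\|v'-v\|^2\quad\text{for all }v'\in\mathcal V\setminus\{v\},\tag{4}$$
*then $v$ is a strict local minimizer and $0\in\operatorname{int}\partial\Psi(v;y)$. A point of $\mathcal V$ nearest to $y$ always satisfies (4).*

*Proof.* Let $\Phi$ be the largest lower semicontinuous convex function with $\Phi\le\frac\rho2\|\cdot\|^2$ on $\mathcal V$. Then $\Phi\ge\frac\rho2\|\cdot\|^2$ everywhere, with equality on $\mathcal V$. Put $g=\Phi-\frac\rho2\|\cdot\|^2$, which gives modulus $\kappa$.

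By (4) and local finiteness, there is $\epsilon>0$ such that
$$\Phi(x)\ge\Phi(v)+\langle y+\kappa v,x-v\rangle+\epsilon\|x-v\|$$
for all $x\in\mathcal V$. The right side is convex, so the inequality holds for all $x$. It is equivalent to
$$\Psi(x;y)-\Psi(v;y)\ge\epsilon\|x-v\|-\tfrac\kappa2\|x-v\|^2,$$
which proves both properties. Finally, if $v$ is nearest to $y$, then $\langle y-v,v'-v\rangle\le\frac12\|v'-v\|^2$. ∎

The second lemma limits how many local minimizers an energy can have.

**Lemma A.2.** *Let a denoising energy have a modulus strictly smaller than $\kappa$, and let $\mathcal L(y)$ be its set of local minimizers. For every Borel $h\ge0$,*
$$\int\sum_{x\in\mathcal L(y)}h(y+\kappa x)\,dy\le\int h(w)\,dw.$$
*Moreover, for $x\in\mathcal L(y)$, both $x$ and $y$ are Lipschitz functions of $w=y+\kappa x$.*

*Proof.* The function $\Phi=g+\frac\rho2\|\cdot\|^2$ is strongly convex. So $F=\nabla\Phi^*$ and $Y(w)=w-\kappa F(w)$ are Lipschitz. If $x\in\mathcal L(y)$, then $w=y+\kappa x\in\partial\Phi(x)$, whence $x=F(w)$ and $y=Y(w)$.

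Fenchel's equality gives, for every $w'$,
$$Q(w'):=\frac{\|w'-y\|^2}{2\kappa}-\Phi^*(w')+\frac{\|y\|^2}2=\Psi(F(w');y)+\frac{\|Y(w')-y\|^2}{2\kappa}.$$
Since $F$ is continuous, $Q$ has a local minimum at $w$. Also $\nabla Q=(Y-y)/\kappa$.

Suppose that $F$ is differentiable at $w$. Then $DY(w)$ is symmetric and positive semidefinite. Convexity of $\Phi^*$ gives $DY(w)\preceq I$. Thus $w$ lies in the Borel set $S$ where $DY$ exists and $|\det DY|\le1$.

By (F1), for almost every $y$ the map $F$ is differentiable at every point of $Y^{-1}(y)$. Apply the area formula to $h\mathbf 1_S$. ∎

### B. Proof of Proposition II.1

The lower bounds follow from the definitions. For the upper bound, fix an energy whose critical set $\mathcal C(y)$ is almost surely nonempty, and put $\hat u=\mathbb E[u\mid y,\omega]$. The map $\mathcal C$ has closed graph, so a point $x\in\mathcal C(y)$ nearest to $\hat u$ can be chosen measurably. Then
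$$\|x-u\|\le\operatorname{dist}(u,\mathcal C(y))+2\|\hat u-u\|.$$
Take root mean squares and then the infimum over energies. ∎

### C. Proof of Theorem III.1

The point $\bar x=P(A^\top y+2\kappa u)$ minimizes $\Psi(\cdot;y)+\kappa\|\cdot-u\|^2$. Hence $2\kappa(u-\bar x)\in\partial\Psi(\bar x;y)$.

Let $\xi\in\partial\Psi(x;y)$ and put $u'=u-\xi/(2\kappa)$. Monotonicity of $\partial\Psi+\kappa I$ gives
$$2\langle u'-\bar x,\bar x-x\rangle+\|\bar x-x\|^2\ge0.$$
The left side equals $\|u'-x\|^2-\|u'-\bar x\|^2$, so (2) follows from the triangle inequality. For critical $x$ the last term of (2) vanishes. Since $\bar x$ is a function of $A^\top y+2\kappa u$, the risk bound follows. ∎

### D. Proof of Theorem III.2

Only the last inequality needs proof. Put $s=\sigma/\kappa$, $a=1/(128s^2)$ and $\ell=\log(2+\Delta/s)$. Define
$$Z_b(u)=\int e^{-b\|u-v\|^2}\pi(dv),\qquad r(u)^2=\frac1a\Big(\log\frac{Z_a(u)}{Z_{2a}(u)}+\ell\Big).$$
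The function $r$ is continuous and at least $\sqrt{\ell/a}$.

*Step 1: The radius is controlled by the Bayes risk.* Let $S=u+8sz$. Since $a=1/(2(8s)^2)$,
$$I(u;S)=-\mathbb E\log\int\exp\Big(-a\|u-v\|^2-\frac{\langle z,u-v\rangle}{8s}\Big)\pi(dv).$$
The logarithm of the integral is convex in $z$. Jensen's inequality therefore gives $I(u;S)\le-\mathbb E\log Z_a(u)$.

Let $u'$ be a conditionally independent draw from the posterior given $S$. Then $u'\sim\pi$, $I(u;u')\le I(u;S)$ and $\mathbb E\|u-u'\|^2=2dM_\pi(8s)$. Apply the Gibbs inequality
$$-\log\int e^{-f}d\pi\le\mathrm{KL}(Q\|\pi)+\int f\,dQ$$
with $Q$ the law of $u'$ given $u$ and $f=2a\|u-\cdot\|^2$. Averaging over $u$ yields
$$-\mathbb E\log Z_{2a}(u)\le I(u;S)+4adM_\pi(8s).$$
Combining the two estimates,
$$\mathbb E\,r(u)^2\le4dM_\pi(8s)+\ell/a.\tag{5}$$

*Step 2: The balls have substantial mass.* Splitting the integral at radius $r=r(u)$ gives
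$$Z_{2a}(u)\le\pi(B(u,r))+e^{-ar^2}Z_a(u)=\pi(B(u,r))+e^{-\ell}Z_{2a}(u).$$
Since $e^{-\ell}\le\frac12$, we obtain
$$\pi(B(u,r))\ge e^{-\ell}Z_{2a}(u)=e^{-ar^2}Z_a(u)>0.\tag{6}$$

*Step 3: A codebook with small local entropy.* Choose $v_1,v_2,\ldots$ successively, with $v_j$ minimizing $r$ on the compact set
$$\{v\in\Omega:\ \|v-v_i\|\ge r(v)+r(v_i)\text{ for all }i<j\}.$$
The process ends with a finite set $\mathcal V$, and the balls $B(v_j,r(v_j))$ are disjoint.

Given $u\in\Omega$, take the first $j$ with $\|u-v_j\|<r(u)+r(v_j)$. The point $u$ was eligible at step $j$, so $r(v_j)\le r(u)$. Hence
$$\operatorname{dist}(u,\mathcal V)\le2r(u).\tag{7}$$

Fix $v\in\mathcal V$, and let $N(t)$ count the other codewords within distance $t$ of $v$. Each such codeword $v'$ has $r(v')\le t$, so
$$B(v',r(v'))\subset B(v,2t)\subset B(v',3t).$$
By (6),
$$\pi(B(v,2t))\le e^{9at^2}Z_a(v')\le e^{10at^2}\pi\big(B(v',r(v'))\big).$$
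Disjointness now gives $N(t)\le e^{10at^2}$. Also $N(t)=0$ for $t^2<4\ell/a$. Therefore
$$\sum_{v'\ne v}e^{-16a\|v-v'\|^2}=\int_0^\infty16a\,e^{-16at}N(\sqrt t)\,dt\le\tfrac83e^{-24\ell}.\tag{8}$$

*Step 4: Selection.* Use the energy of Lemma A.1, and let $v$ be a codeword nearest to $u$. Then $\langle u-v,v'-v\rangle\le\frac12\|v'-v\|^2$. So (4) holds unless
$$\sigma\langle z,v'-v\rangle\ge\tfrac\kappa2\|v'-v\|^2$$
for some $v'\ne v$. Given $u$, each such event has probability at most
$$\exp\big(-\|v-v'\|^2/(8s^2)\big)=e^{-16a\|v-v'\|^2}.$$

Output $v$ if (4) holds, and otherwise output a codeword nearest to $y$. By (5), (7) and (8),
$$\mathbb E\|x-u\|^2\le16dM_\pi(8s)+512s^2\ell+\tfrac83e^{-24\ell}\Delta^2.$$
The last term is at most $s^2\ell$. ∎

### E. Proof of Theorem III.3

*Assertion 1.* Fix $h>0$ with $h^2>\sigma^2(\rho^2-1)/\rho^4$. Let $\mathcal V$ be a stationary Poisson process, independent of $(u,z)$, with one point on average in a ball of radius $h\sqrt d$. Let $v$ be its point nearest to $\bar x=u+\sigma z/\rho^2$.

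The vector $v-\bar x$ is independent of $(u,z)$. Its direction is uniform, and its length is $h\sqrt d\,E^{1/d}$ with $E$ standard exponential. Hence, in probability,
$$\frac{\|v-u\|^2}d\to\frac{\sigma^2}{\rho^4}+h^2,\qquad\frac{\|y-v\|^2}d\to\sigma^2(1-\rho^{-2})^2+h^2<\rho^2h^2.$$

Condition (4) says that the closed ball with center $v+(y-v)/\rho$ and radius $\|y-v\|/\rho$ contains no other codeword. Given $(u,z,v)$, the other codewords form a Poisson process outside $B(\bar x,\|v-\bar x\|)$. The conditional probability that (4) fails is thus at most
$$\Big(\frac{\|y-v\|}{\rho h\sqrt d}\Big)^d,$$
which tends to zero in probability.

Output $v$ if (4) holds, and otherwise output the codeword nearest to $y$. In both cases,
$$\|x-u\|\le\sigma\|z\|+\operatorname{dist}(\bar x,\mathcal V)+\operatorname{dist}(y,\mathcal V),$$
so $\|x-u\|^2/d$ is uniformly integrable. Its expectation tends to $\sigma^2/\rho^4+h^2$, and by stationarity it does not depend on $\pi$. Some realization of $\mathcal V$ does at least as well as this average. As $h$ decreases to its lower limit, the limiting risk tends to $\sigma^2/\rho^2$. Scaling removes the dependence of $\varepsilon_d$ on $\sigma$.

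*An inequality for both lower bounds.* The bounds are continuous in $\kappa$, so we may assume that the $n$ energies have moduli strictly smaller than $\kappa$. Let $x$ be a local minimizer of one of them. Put $e=x-u$ and $w=y+\kappa x$.

Let $T$ be a fixed scalar linear combination of $x$ and $y$. By Lemma A.2, when the $j$th energy is used, $T=T_j(w)$ for a continuous map $T_j$.

Write $\varphi_t$ for the density of $\mathcal N(0,t^2I)$, and let $q$ be a probability density. Each function $q(w)\varphi_t(u-T_j(w))$ integrates to one in $(w,u)$. Applying Lemma A.2 for each $u$ and $j$ gives
$$\mathbb E\,\frac{q(w)\varphi_t(u-T)}{\pi(u)\varphi_\sigma(y-u)}\le n.$$
Apply Jensen's inequality to the logarithm and optimize $t$. With $\epsilon=n^{-1/d}$, this yields
$$\|u-T\|_*\ge\epsilon\,\sigma\exp\Big(\frac1d\,\mathbb E\log\frac{q(w)}{\pi(u)}\Big).\tag{9}$$
In both uses below, the logarithms are integrable by (F3).

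*Assertion 2.* We may assume $\|e\|_*\le s$. Take $T=x$ and $q(w)=\rho^{-d}\pi(w/\rho)$. The vector $w/\rho-u=sz+(\kappa/\rho)e$ has $\|\cdot\|_*$-norm at most $2s$. By (F3),
$$d^{-1}\mathbb E[V(w/\rho)-V(u)]\le2s\sqrt L+2Ls^2.$$
Substituting in (9) and squaring proves the claim.

*Assertion 3, lower bound.* We work in the Hilbert space with norm $\|\cdot\|_*$. Taking $q$ centered Gaussian in (9) and optimizing its variance gives
$$\|w\|_*\operatorname{dist}\big(u,\operatorname{span}(x,y)\big)\ge\epsilon\tau\sigma.\tag{10}$$
Put $w_0=y+\kappa u$ and $D=M_\pi(s)$, so that $\sqrt D=\operatorname{dist}(u,\mathbb Rw_0)$. Let $e_0$ be the projection of $e$ onto $\operatorname{span}(u,y)$, and let $h=\|e-e_0\|_*$.

If $h=0$, then $x\in\operatorname{span}(u,y)$, and (10) forces $x\in\mathbb Ry$. Hence $\|e\|_*^2\ge M_\pi(\sigma)\ge D$.

Suppose $h>0$. The parallelogram spanned by $u,y$ has area $\tau\sigma$. The pairs $x,y$ and $x,w$ span parallelograms of equal area. Computing the volume spanned by $u,y,x$ in two ways, we find
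$$\tau\sigma h=\|w\|_*\operatorname{dist}(x,\mathbb Rw)\operatorname{dist}\big(u,\operatorname{span}(x,y)\big).$$
By (10), some $b\in\mathbb R$ satisfies $\|x-bw\|_*\le h/\epsilon$.

Put $\mu=1-b\kappa$. Since $x-bw=u-bw_0+\mu e$, orthogonal decomposition gives
$$\|u-bw_0+\mu e_0\|_*^2\le(\epsilon^{-2}-\mu^2)h^2.$$
The triangle and Cauchy–Schwarz inequalities then yield
$$\sqrt D\le\|u-bw_0\|_*\le|\mu|\,\|e_0\|_*+\sqrt{\epsilon^{-2}-\mu^2}\,h\le\|e\|_*/\epsilon.$$

*Assertion 3, upper bound.* We approach equality in the preceding argument. Put
$$b=\frac{\rho\tau^2}{\rho^2\tau^2+\sigma^2},\qquad\xi=u-bw_0,\qquad\mu=1-b\kappa\in(0,1).$$
Then $\|\xi\|_*^2=D$. Fix $h>0$ with $h^2>(1-\mu^2)D$. For an independent standard Gaussian vector $z'$, define
$$\bar x=u-\mu\xi,\qquad X=\bar x+hz',\qquad W=y+\kappa X.$$
We have $\|X-u\|_*^2=\mu^2D+h^2$ and
$$\|X-bW\|_*^2=(1-\mu^2)^2D+\mu^2h^2<h^2.$$
Since $\bar x\ne0$, the angle $\vartheta$ between $X$ and $\bar x$ is acute, with $\sin\vartheta=h/\|X\|_*$. Since $b>0$, the last display shows that the angle $\vartheta_0$ between $X$ and $W$ is smaller than $\vartheta$. Choose $\vartheta_1\in(\vartheta_0,\vartheta)$ and $R$ with
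$$-\log\sin\vartheta<R<-\log\sin\vartheta_1.$$

Draw $\lceil e^{dR}\rceil$ independent uniform codewords on the sphere of radius $\sqrt d\,\|X\|_*$. Let $v$ be the first one within angle $\vartheta$ of $\bar x$. By (F2), it exists with probability tending to one.

Given $(u,z)$ and its existence, $v$ is uniform on that cap. Its angle to $\bar x$ therefore tends to $\vartheta$, and its component orthogonal to $\bar x$ has uniform direction. So the normalized Gram matrix of $(u,z,v)$ converges in probability to the Gram matrix of $(u,z,X)$ in the Hilbert space. In particular, the angle between $v$ and $y+\kappa v$ tends to $\vartheta_0$.

Now condition also on $v$ and its index. Later codewords remain uniform, and earlier ones are uniform outside a cap of measure at most $\frac12$. The probability that any of them lies within angle $\vartheta_1$ of $y+\kappa v$ is thus at most
$$2\lceil e^{dR}\rceil(\sin\vartheta_1)^{d+o(d)}\to0.$$
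With probability tending to one, then, $\langle y+\kappa v,v'-v\rangle<0$ for all other codewords $v'$. For codewords of equal norm, this is exactly (4).

Output $v$ on this event, and otherwise output the codeword nearest to $y$. The variables $\|x-u\|^2/d$ are uniformly integrable, so their expectations tend to $\mu^2D+h^2$. Choose a codebook that does at least as well as the average, and let $h^2\downarrow(1-\mu^2)D$. ∎

### F. Proof of Theorem III.4

*Assertion 1.* Write $t_k=\|x^{k+1}-x^k\|$ and $\gamma=\eta-2c$. Since $\eta\ge\kappa$, the point $x^{k+1}$ minimizes the convex function
$$\Psi+\tfrac\eta2\|\cdot-x^k\|^2-\langle m^{k+1},\cdot\rangle.$$
For any $v$, with $r=\|v-x^k\|$, it follows that
$$\Psi(x^{k+1})+\tfrac\gamma2t_k^2\le\Psi(v)+\tfrac\eta2r^2+ct_kr.$$

For $k\ge1$, take $v=x^k$. For $k=0$, keep $v$ arbitrary and use $ct_0r\le\frac\gamma4t_0^2+\frac{c^2}\gamma r^2$. By Cauchy–Schwarz,
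$$\tfrac12t_0^2+\sum_{k=1}^{K-1}t_k^2\ge\frac{\|x^K-y\|^2}{K+1}.$$
Summing over $k<K$, we obtain for $x=x^K$
$$g(x)+\frac{a_1}2\|x-y\|^2\le Q(y):=\inf_v\Big[g(v)+\frac{a_2}2\|v-y\|^2\Big],\tag{11}$$
where $a_1=1+\gamma/(K+1)$ and $a_2=1+\eta+2c^2/\gamma$. By lower semicontinuity, limit points satisfy (11) with $a_1=1$. Put $G=a_2/a_1=G_K>1$.

We next use the easy direction of Kantorovich duality. Let $y'$ have the same law as $y$. By (11) and the definition of $Q(y')$,
$$Q(y')-Q(y)\le\tfrac{a_2}2\|x-y'\|^2-\tfrac{a_1}2\|x-y\|^2.$$
The variables $Q(y)$ and $Q(y')$ are almost surely finite and equal in law, and the right side is integrable. Clipping both variables to $[-N,N]$ and applying the reverse Fatou lemma shows that the right side has nonnegative mean. Thus
$$\|x-y\|_*^2\le G\|x-y'\|_*^2.$$
Completing the square turns this into
$$\Big\|x-\frac{Gy'-y}{G-1}\Big\|_*\ge\frac{\sqrt G}{G-1}\|y-y'\|_*.\tag{12}$$

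By (F3), on an enlarged probability space we can take $y'=u+\sigma z/G+\delta$ with
$$\|\delta\|_*\le\tfrac12\sqrt L\,\sigma^2(1-G^{-2})\le\sqrt L\,\sigma^2\,\frac{G-1}G.$$
The center in (12) is then $u+G\delta/(G-1)$, and $\|y-y'\|_*\ge\sigma(G-1)/G-\|\delta\|_*$. Therefore
$$\|x-u\|_*\ge\frac\sigma{\sqrt G}-\frac{G+\sqrt G}{G-1}\|\delta\|_*\ge\frac\sigma{\sqrt G}-2\sigma^2\sqrt L.$$
If $c\le\eta/4$, then $a_2\le1+\frac54\eta$ and $a_1\ge1+\eta/(2K+2)$. These give the stated bounds on $G_K$.

*Assertion 2.* Here $\rho\ge4$. Put
$$J=4\sigma\sqrt{\log\rho},\qquad\ell=2J/\rho,\qquad K=\lfloor\rho\rfloor,\qquad R=5\ell\sqrt d.$$
Let $g(x)=\sum_ig_i(x_i)$, where
$$g_i(t)=\begin{cases}\mathcal X_{[0,R]}(t)+d^{1/4}t-\frac\rho2t^2,&i\le K,\\[2pt]-\frac\rho2\operatorname{dist}\big(t,\ell(\mathbb Z+\frac12)\big)^2,&i>K.\end{cases}$$
The energy is separable and has modulus $\kappa$.

With probability tending to one, $|y_i|<d^{1/4}$ for all $i\le K$. For such $i$, the energy has slope $d^{1/4}-y_i-\kappa t$ on $[0,R]$. Both endpoints are then local minimizers in that coordinate when $d$ is large.

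For $i>K$, we have $\partial g_i=[-J,J]$ on $\ell\mathbb Z$. Every lattice point at distance less than $J$ from $y_i$ is thus a local minimizer in that coordinate. Define the target of coordinate $i$ as the lattice point nearest to $u_i$ if $\sigma|z_i|\le J/2$, and the one nearest to $y_i$ otherwise.

The propagation proceeds as follows.

- Stage 1 sets coordinate $1$ to $R$, sets coordinates $2,\ldots,K$ to $0$, and rounds the others to $\ell\mathbb Z$.
- Stage $j=2,\ldots,K$ moves coordinate $j$ to $R$. It also moves each unfinished coordinate $i>K$ one lattice step toward its target.

Each coordinate $i>K$ stays within $3J/4$ of $y_i$ and needs at most $\rho/4+1\le K-1$ lattice steps. So all targets are reached.

At stage $j$, choose the subgradient equal to $d^{1/4}-y_j-\kappa R$ in coordinate $j$ and zero elsewhere. Since $\eta=\kappa$, the term $\kappa R$ cancels in $m^j$. Hence
$$\|m^j\|\le\kappa\ell\sqrt d+O(d^{1/4}),\qquad c\|x^j-x^{j-1}\|\ge\tfrac54\kappa\ell\sqrt d-O(d^{1/4}).$$
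Condition II.1 therefore holds for large $d$. After stage $K$ the sequence stays at the local minimizer $x^K$, with $m^j=0$.

By the law of large numbers, with probability tending to one,
$$\frac{\|x^K-u\|^2}d\le25K\ell^2+\ell^2+4\sigma^2\,\mathbb E\big[z_1^2;\ |z_1|>2\sqrt{\log\rho}\big].$$
The expectation is at most $\sqrt6/\rho$ by Cauchy–Schwarz and the Gaussian tail bound. The total is $O(\sigma^2\rho^{-1}\log\rho)$. ∎

### G. Proof of Corollary IV.1

We have $D(t)=\operatorname{mmse}(u\mid A^\top y+tu)$, so the lower bound is Theorem III.1.

For the upper bound, take $g$ separable over the groups of coordinates. After division by $a_j^2$, a group with $a_j>0$ is a denoising problem with noise $\sigma/a_j$ and modulus $\kappa/a_j^2$. Apply assertion 3 of Theorem III.3 to it. On a group with $a_j=0$, take $g=0$ and $x=u$. The last inequality follows from $a_j^2+2\kappa\le2(a_j^2+\kappa)$. ∎

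### H. Proof of Corollary IV.2

Put $s=\sigma/(1+2\kappa)$ and $v=u+sz$. By (2), it suffices to bound the error of the minimizer $\bar x$ of the $\kappa$-strongly convex function
$$E(x;v)=g(x)+\tfrac{1+2\kappa}2\|x-v\|^2.$$

Fix a tile $\Lambda$. Let $u'$ agree with $u$ on $\Lambda$ and have fresh independent pixels of law $\nu$ elsewhere. Put $v'=u'+sz$, and let $\bar x'$ minimize $E(\cdot;v')$.

Exchange the entries of $\bar x$ and $\bar x'$ on $\Lambda$. By strong convexity, this increases $E(\bar x;v)+E(\bar x';v')$ by at least $\kappa\|(\bar x-\bar x')|_\Lambda\|^2$. On the other hand, $v=v'$ on $\Lambda$, so only windows crossing the boundary of $\Lambda$ contribute to the change. There are at most $4pn_0$ of them, and each contributes at most $2H$. Hence
$$p^{-2}\|(\bar x-\bar x')|_\Lambda\|^2\le\frac{8n_0H}{\kappa p}.$$

The pairs $(u_i',v_i')$ are independent, and $\bar x'$ is a function of $v'$. Therefore
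$$p^{-2}\,\mathbb E\|(\bar x'-u')|_\Lambda\|^2\ge M_\nu(s).$$
The triangle inequality gives the claimed bound on each tile, and thus on the whole image. Finally, the average of the $m^2$ observed tiles is unbiased, with variance $\sigma^2/m^2$ per pixel. ∎

## References

[1] R. Liu, L. Ma, Y. Wang, and L. Zhang, "Learning converged propagations with deep prior ensemble for image enhancement," arXiv:1810.04012, 2018.

[2] S. Roth and M. J. Black, "Fields of experts," *Int. J. Comput. Vis.*, vol. 82, 2009.

[3] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, 2005.

[4] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[5] D. Obmann and M. Haltmeier, "Convergence analysis of critical point regularization with non-convex regularizers," arXiv:2207.14480, 2022.

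[6] Z. Shumaylov, J. Budd, S. Mukherjee, and C.-B. Schönlieb, "Weakly convex regularisers for inverse problems: Convergence of critical points and primal-dual optimisation," in *ICML*, 2024.

[7] S. Hurault, A. Leclaire, and N. Papadakis, "Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization," in *ICML*, 2022.

[8] A. Goujon, S. Neumayer, and M. Unser, "Learning weakly convex regularizers for convergent image-reconstruction algorithms," *SIAM J. Imaging Sci.*, vol. 17, 2024.

[9] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, vol. 59, 2011.

[10] R. Liu, S. Cheng, Y. He, X. Fan, Z. Lin, and Z. Luo, "On the convergence of learning-based iterative methods for nonconvex inverse problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[11] M. Moeller, T. Möllenhoff, and D. Cremers, "Controlling neural networks via energy dissipation," in *ICCV*, 2019.

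[12] S. Mukherjee, A. Hauptmann, O. Öktem, M. Pereyra, and C.-B. Schönlieb, "Learned reconstruction methods with convergence guarantees," arXiv:2206.05431, 2022.

[13] A. Levin and B. Nadler, "Natural image denoising: Optimality and inherent bounds," in *CVPR*, 2011.

[14] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[16] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[17] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[18] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[19] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

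[20] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, 2003.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[23] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
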